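# Attaining the Cramér–Rao Bound in Structured Least Squares With Gaussian Errors: A Minimax Threshold for Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance of structured total least squares (STLS) is commonly approximated by the Cramér–Rao bound. We study when any estimator can reach this bound in a large system, assuming Gaussian errors of known variance and a solution of bounded norm and gain. For every linear structure and every condition number, a polynomial-time estimator matches the bound to a factor $1+O(\delta^{2/3})$. Here $\delta$, assumed small, is a spectral-norm measure of the noise divided by a known lower bound on the smallest singular value. STLS can miss the bound by a nearly linear factor in the same regime. We then consider $m\times n$ Toeplitz systems with $n\mid m$, bounded noise variance $\sigma^2$, and singular values in $[\sqrt m,K\sqrt m]$ for fixed $K>1$. Their worst-case accuracy is governed by $R=\sigma^2n\log n/m$. If $R$ is below a constant, the bound is attainable up to a constant factor in every norm. If $R\to\infty$, the minimax mean-squared error of a single coefficient is $n^{-(\kappa+o(1))/\log R}$, where $\kappa=\log\frac{K+1}{K-1}$, so no estimator converges at a polynomial rate.**

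***Index Terms*—Cramér–Rao bound, deconvolution, errors-in-variables, minimax estimation, structured total least squares, threshold effect, Toeplitz matrices.**

## I. Introduction

Deconvolution with a measured kernel and identification of a filter from a measured input both lead to equations $Ax\approx y$ in which the matrix is noisy. Each noise sample enters many entries of $A$, and the maximum likelihood method for such errors is structured total least squares (STLS). For a fixed system and vanishing noise, the asymptotic covariance of STLS is the Cramér–Rao bound (CRB) [2].

Pilanci, Arikan and Pinar [1] emphasized that STLS can be much worse than this formula at low signal-to-noise ratio (SNR). They traced the failure to singular matrices near the data, and proposed an estimator that avoids them by bounding the correction. This leaves a basic question open. Which part of the failure belongs to STLS, and which part is shared by all estimators?

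In this paper, we answer the question for Gaussian errors of known variance and solutions of bounded norm and gain.

1. For every linear structure, the CRB is attainable once the noise is small in spectral norm relative to a known lower bound on the smallest singular value (Theorem 3.1). The result is nonasymptotic, holds in every norm, and does not depend on the condition number.
2. Maximum likelihood does not have this property. On a square symmetric Toeplitz example, STLS fails at every SNR between $\log n$ and $n$, whereas the new estimator is efficient (Proposition 4.1).
3. For Toeplitz systems with $n\mid m$, bounded condition number and SNR bounded below, the worst-case threshold for attaining the order of the CRB is
$$m\cdot\mathrm{SNR}\asymp n\log n .$$
Far below it, we determine the minimax error of a coefficient, including the leading constant in its exponent (Theorem 5.1).

The threshold is located up to constant factors. It is a minimax statement, and the hard inputs we construct are periodic.

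Section II reviews earlier work. Section III introduces the estimator, and Section IV compares it with STLS. Section V states the threshold theorem and proves its upper bounds. Section VI proves the lower bound. Three lemmas are proved in the appendices.

## II. Review of Related Approaches

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudoinverse, and $\preceq$ for the positive semidefinite order. The transpose $A^T$ involves *no conjugation*, even for complex $A$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension.

For random $X$ and a seminorm $\|\cdot\|_*$, put
$$\|X\|_{L^q}=(E\|X\|^q)^{1/q},\qquad [X]_*=(E\|X\|_*^2)^{1/2}.$$
For centered Gaussian vectors, adding an independent Gaussian vector and using Jensen's inequality shows that
$$\operatorname{Cov}X\preceq\operatorname{Cov}Y\quad\Longrightarrow\quad[X]_*\le[Y]_*. \tag{1}$$
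Constants $c,C$ may change from line to line. They depend only on the fixed parameters $b,K,\sigma_0$ introduced below.

### A. Structured Total Least Squares and the CRB

Given $A_1,\dots,A_p\in\mathbb R^{m\times n}$ with $m\ge n$, let $\Delta(\theta)=\sum_i\theta_iA_i$. We observe
$$A=A_0+\sigma\Delta(\theta),\qquad y=A_0x+\sigma w, \tag{2}$$
where $\theta,w$ are independent standard Gaussian vectors, $\sigma$ is known, and $A_0,x$ are unknown and deterministic. This is the random perturbation model of [1] with Gaussian errors and no structured term in $y$. Unequal noise levels reduce to (2) by rescaling $x$ and $y$. Define
$$V(x)=[A_1x\ \cdots\ A_px],\qquad\Gamma=I+V(x)V(x)^T,\qquad\Sigma=\sigma^2(A_0^T\Gamma^{-1}A_0)^{-1}. \tag{3}$$
The matrix $\Sigma$ is the high-SNR covariance of STLS [2], [1, eq. (5)].

If $A_0=\Delta(s)$ and the $A_i$ are linearly independent, the Fisher information for $(s,x)$ is
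$$\frac1{\sigma^2}\begin{bmatrix}I+V^TV&V^TA_0\\A_0^TV&A_0^TA_0\end{bmatrix},\qquad V=V(x).$$
Its Schur complement is $\Sigma^{-1}$, so $\Sigma$ is the CRB for $x$. Consistency of STLS for a fixed number of unknowns is studied in [3].

### B. Bias Correction

Adding imaginary Gaussian noise to cancel measurement error is an idea of Stefanski and coauthors [4], [5]. Splitting a Gaussian observation into independent copies is also standard [6]. We use both, together with a decoupling argument of the classical type [7].

The closest general efficiency theorem known to us is that of Koltchinskii and Zhilova [8], for smooth functionals in Gaussian shift models. Its bounds are expressed through the weak variance of the noise. For Toeplitz noise divided by $\sqrt m$ and measured in spectral norm, that variance has order $\sigma^2n/m$. The CRB of a coefficient has order $\sigma^2/m$, which is $n$ times smaller. Our analysis works at this smaller scale.

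### C. Noisy Operators and Polynomial Methods

Recovery of a whole function from a noisy operator is treated in [9], and prediction with noisy, independently sampled covariates in [10].

Polynomial approximation and moment-matching priors are established tools for functional estimation [11]–[13], and Section VI follows that method. Polynomial approximations of a matrix inverse are used statistically in [14]. Lu [15] finds minimax exponents for linear functionals in ordinary regression with proportional dimensions. We know of no earlier threshold theorem for Toeplitz errors.

## III. Least Squares With Imaginary Perturbations

### A. The Proposed Estimator

Assume that, for known $\lambda,b>0$,
$$\sigma_{\min}(A_0)\ge\lambda,\qquad\|x\|\le b,\qquad\|V(x)\|\le b. \tag{4}$$
For convolution, the last two conditions follow from a bound on the frequency response of $x$. Choose an integer $k\ge\max\{2,1+\log(\lambda/\sigma)\}$ and a number $\nu>0$, and define $\delta$, so that
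$$\nu\ge\|\Delta(\theta)\|_{L^{4k}}+\|V(g)\|_{L^2},\qquad\delta=\sigma\nu/\lambda. \tag{5}$$

To *split* an observation $(A,y)$ of noise level $\varsigma$ with parameter $\eta$, draw fresh standard Gaussian vectors $\theta^\circ,w^\circ$ and form
$$\big(A+\varsigma\eta^{-1}\Delta(\theta^\circ),\ y+\varsigma\eta^{-1}w^\circ\big),\qquad\big(A-\varsigma\eta\Delta(\theta^\circ),\ y-\varsigma\eta w^\circ\big).$$
Their noise vectors are jointly Gaussian and uncorrelated. They are therefore independent observations from (2), with levels $\varsigma\sqrt{1+\eta^{-2}}$ and $\varsigma\sqrt{1+\eta^2}$.

**Algorithm 1: Refine$(A',\hat\Gamma,A'',y'')$, where $(A'',y'')$ has level $\sigma''$**

1. Obtain $\hat A$ from $A'$ by raising all singular values below $\lambda$ to $\lambda$.
2. $G\leftarrow(\hat A^T\hat\Gamma^{-1}\hat A)^{-1}\hat A^T\hat\Gamma^{-1}$.
3. $\tilde A\leftarrow A''+\mathrm i\sigma''\Delta(\theta')$, with $\theta'$ fresh and standard Gaussian.
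4. Starting from $z^0=0$, compute $z^{j+1}=z^j+G(y''-\tilde Az^j)$ for $0\le j<k$.
5. Return $\operatorname{Re}z^k$.

**Algorithm 2: Imaginary Perturbation Least Squares (IPLS)**

1. Split $(A,y)$ with $\eta=\delta^{1/3}$ into $(A^{(1)},y^{(1)})$ and $(A^{(2)},y^{(2)})$.
2. Split $(A^{(1)},y^{(1)})$ with parameter $1$ into $(A^{(3)},y^{(3)})$ and $(A^{(4)},y^{(4)})$.
3. $\bar x\leftarrow\text{Refine}(A^{(3)},I,A^{(4)},y^{(4)})$.
4. $\hat V\leftarrow V(\bar x)/\max\{1,\|V(\bar x)\|/b\}$ and $\hat\Gamma\leftarrow I+\hat V\hat V^T$.
5. Return $\hat x=\text{Refine}(A^{(1)},\hat\Gamma,A^{(2)},y^{(2)})$.

The algorithm needs a fixed number of dense matrix operations and $O(k)$ matrix–vector products. It solves no nonconvex problem.

### B. The Mean-Squared Error of the IPLS Estimate

*Theorem 3.1:* There are $c,C>0$, depending only on $b$, with the following property. Under (2), (4) and (5), if $\delta\le c$, then
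$$\hat x-x=\xi+e,\qquad\xi\sim N(0,\Sigma),\qquad[e]_*\le C\delta^{2/3}[\xi]_* \tag{6}$$
for every seminorm. In particular, the mean-squared error (MSE) matrix satisfies
$$(1-C\delta^{2/3})\,\Sigma\preceq E(\hat x-x)(\hat x-x)^T\preceq(1+C\delta^{2/3})\,\Sigma. \tag{7}$$

The noise in $\tilde A$ is driven by $\zeta=\theta+\mathrm i\theta'$, whose law is invariant under multiplication by $e^{\mathrm i\phi}$. Hence every nonconstant monomial in $\zeta$ has mean zero. The next lemma uses this to treat a noisy matrix and a residual containing the *same* noise as if they were independent.

*Lemma 3.2:* Let $Q$ be a matrix whose entries are polynomials on $\mathbb C^p$. Let $v,a,D$ be a real vector, scalar and matrix, and let $w$ be standard Gaussian and independent of $\zeta$. For every seminorm,
$$\big[\operatorname{Re}Q(\zeta)(v+aw+D\zeta)\big]_*\le\big(\|v\|+|a|+\sqrt2\|D\|\big)\,\|Q(\sqrt2\zeta)\|_{L^2}\,[g]_*.$$

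*Proof:* Let $\zeta'$ be an independent copy of $\zeta$. Averaging
$$Q(\zeta+\zeta')\big(v+aw+D(\zeta-\zeta')\big)$$
over $\zeta'$ amounts to setting $\zeta'=0$. By Jensen's inequality it suffices to bound the real part of this vector.

The vectors $\zeta\pm\zeta'$ are independent and distributed as $\sqrt2\zeta$. Condition on $M=Q(\zeta+\zeta')$. Then $\operatorname{Re}Mw$ and $\operatorname{Re}MD(\zeta-\zeta')$ are centered Gaussian, with covariances at most $\|M\|^2I$ and $2\|M\|^2\|D\|^2I$. Multiplying $\operatorname{Re}Mv$ by a scalar standard Gaussian preserves $[\cdot]_*$ and gives covariance at most $\|M\|^2\|v\|^2I$. Apply (1) to the three terms and average over $M$. ∎

Put $G_0=(A_0^T\Gamma^{-1}A_0)^{-1}A_0^T\Gamma^{-1}$, so that $\sigma G_0(w-V(x)\theta)\sim N(0,\Sigma)$.

*Lemma 3.3:* Assume (4) and (5). In Algorithm 1, let $A'$ have level $\sigma'$, let $I\preceq\hat\Gamma\preceq(1+b^2)I$, and let $(A',\hat\Gamma)$ be independent of the noise vectors $\theta,w$ of $(A'',y'')$. Suppose that $\sigma''\ge\sigma$ and $\delta'=(\sigma'+\sigma'')\nu/\lambda\le c$. Then, for every seminorm,
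$$\big[\operatorname{Re}z^k-x-\sigma''G_0(w-V(x)\theta)\big]_*\le C\sigma''\big(\delta'+\|\hat\Gamma-\Gamma\|_{L^2}\big)[A_0^\dagger g]_*.$$

*Proof:* See Appendix A.

*Proof of Theorem 3.1:* Since $I\preceq\Gamma\preceq(1+b^2)I$, (1) gives
$$\sigma[A_0^\dagger g]_*\le[\Sigma^{1/2}g]_*\le C\sigma[A_0^\dagger g]_*. \tag{8}$$
All four noise levels lie in $[\sigma,2\sigma/\eta]$. Thus $\delta'\le4\delta^{2/3}$ in both calls of Algorithm 1.

Apply Lemma 3.3 to the first call, with the seminorm $v\mapsto\|V(v)\|$. By (1) and (8),
$$\|V(\bar x-x)\|_{L^2}\le C\frac{\sigma}{\eta\lambda}\|V(g)\|_{L^2}\le C\delta^{2/3}.$$
The rescaling in Step 4 gives $\|\hat V-V(x)\|\le2\|V(\bar x-x)\|$. Hence $\|\hat\Gamma-\Gamma\|_{L^2}\le C\delta^{2/3}$.

Now apply Lemma 3.3 to the second call. Let $\xi=\sigma G_0(w-V(x)\theta)$, formed from the noise vectors of $(A^{(2)},y^{(2)})$. Here $0\le\sigma''/\sigma-1\le\eta^2=\delta^{2/3}$, so (6) follows from (8). The seminorms $v\mapsto|u^Tv|$ give (7). ∎

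*Remark 1:* The proof uses neither an upper bound on $\|A_0\|$ nor any structure of $A_0$. Averaging $\hat x$ over its auxiliary random vectors gives a nonrandomized estimator with no larger MSE matrix.

## IV. Comparison With STLS in an Illustrative Example

For $v\in\mathbb R^n$, write $v(\omega)=\sum_{t=0}^{n-1}v_te^{\mathrm it\omega}$ and $\|v\|_{H^\infty}=\max_\omega|v(\omega)|$. Consider a symmetric blur:
$$m=n,\qquad\Delta(\theta)=[\theta_{|i-j|}]_{0\le i,j<n},\qquad A_0=\sqrt n\,I,\qquad x=e_0.$$
Here $V(x)=I$ and $\Sigma=(2\sigma^2/n)I$.

*Proposition 4.1:* In this example, let $n\sigma^2\to\infty$ and $\sigma^2\log n\to0$. Then IPLS, with $\lambda=\sqrt n$, $b=1$ and suitable $k,\nu$, has MSE matrix $(1+o(1))\Sigma$. In contrast,
$$\frac{(\hat x_{\mathrm{STLS},0}-x_0)^2}{\Sigma_{00}}=(1+o_P(1))\frac{n\sigma^2}{2}.$$

*Proof:* We have $\|\Delta(\theta)\|\le3\|\theta\|_{H^\infty}$ and $\|V(g)\|\le\sqrt2\|g\|_{H^\infty}$. With $k=2+\lceil\log n\rceil$, Lemma 5.2(a) below allows $\nu=C\sqrt{n\log n}$. Thus $\delta\to0$, and Theorem 3.1 applies.

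Put $F=\sigma\Delta(\theta)/\sqrt n$, so that $\|F\|=o_P(1)$. The square system is almost surely consistent, and STLS returns $A^{-1}y$. Since $(I+F)^{-1}=I-F+F(I+F)^{-1}F$ and $F$ is symmetric,
$$\hat x_{\mathrm{STLS},0}-1=(1+o_P(1))\|Fe_0\|^2+O_P(\sigma/\sqrt n)=(1+o_P(1))\sigma^2 .\qquad∎$$

*Remark 2:* At $\sigma=1/\log n$, maximum likelihood loses a factor of order $n/\log^2n$. The same vector $A^{-1}y$ is the ordinary least squares solution and a minimizer of the bounded-perturbation criterion of [1].

## V. The Threshold for Toeplitz Systems

### A. Statement of the Threshold

Let $n\ge3$ and $m=Ln$ with $L$ a positive integer. For $s=(s_t)_{-n<t<m}$, let $T(s)=[s_{i-j}]\in\mathbb R^{m\times n}$. Take $\Delta=T$ and $A_0=T(s)$ in (2). This is identification of an $n$-tap filter from noisy input and output. Reversing the columns gives the Hankel case.

Fix $K>1$ and $\sigma_0>0$, assume $0<\sigma\le\sigma_0$, and let
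$$\mathcal T_K=\big\{(s,x):\ mI\preceq T(s)^TT(s)\preceq K^2mI,\ \ \|x\|_{H^\infty}\le1\big\}.$$
The input has power of order one, so the SNR has order $\sigma^{-2}$. Since $V(x)\theta=T(\theta)x$ is part of a convolution, (4) holds with $\lambda=\sqrt m$ and $b=1$. Also,
$$\frac{\sigma^2}{K^2m}I\preceq\Sigma\preceq\frac{2\sigma^2}{m}I. \tag{9}$$
Define the minimax risks, over all possibly randomized estimators,
$$\mathcal M_t=\inf_{\hat x}\sup_{\mathcal T_K}E(\hat x_t-x_t)^2,\qquad\mathcal M=\inf_{\hat x}\sup_{\mathcal T_K}\big\|E(\hat x-x)(\hat x-x)^T\big\|.$$
Clearly $\mathcal M_t\le\mathcal M$. Finally, put
$$R=\frac{\sigma^2n\log n}{m},\qquad\kappa=\log\frac{K+1}{K-1}.$$

*Theorem 5.1:* Under these assumptions, the following statements hold, uniformly in $0\le t<n$.

1. There are $c,C>0$ such that, if $R\le c$, one estimator satisfies $[\hat x-x]_*\le C[\Sigma^{1/2}g]_*$ on $\mathcal T_K$ for every seminorm. Moreover,
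$$C^{-1}\sigma^2/m\le\mathcal M_t\le\mathcal M\le C\sigma^2/m.$$
2. If $R\to0$ and $\sigma\to0$, IPLS has MSE matrix $(1+o(1))\Sigma$ uniformly on $\mathcal T_K$. This part needs no upper bound on the singular values.
3. If $R\to\infty$, then both $\mathcal M_t$ and $\mathcal M$ equal
$$n^{-(\kappa+o(1))/\log R}. \tag{10}$$

*Remark 3:* Structure in the errors can make estimation much harder. Fix $L$ and a sufficiently small $\sigma$. If all $mn$ entries of the noise matrix are independent, one can take $\nu=C\sqrt{m+k}$. Theorem 3.1 then gives MSE $O(1/n)$ for each coefficient, for all $A_0$ with $\sigma_{\min}(A_0)\ge\sqrt m$ and all $\|x\|\le1$. With Toeplitz errors of the same entrywise variance, the minimax MSE is $n^{-(\kappa+o(1))/\log\log n}$.

### B. Two Estimates for Toeplitz Matrices

*Lemma 5.2:* For $q\ge\log n$, $g\in\mathbb R^n$, and any fixed real $m\times n$ Toeplitz matrix $M$:

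(a) $\|T(\theta)\|_{L^q}\le C(\sqrt m+\sqrt{nq})$ and $(E\|g\|_{H^\infty}^q)^{1/q}\le C\sqrt{nq}$;

(b) $\|M^TT(\theta)\|_{L^q}\le C\|M\|\sqrt{nq}$;

(c) $\|T(\zeta)^TT(\zeta)\|_{L^q}\le C\sqrt{nq}\,(\sqrt m+\sqrt{nq})$.

*Proof:* See Appendix B.

The order $\sqrt{n\log n}$ of a square random Toeplitz matrix is well known [16]. Part (c) shows that imaginary noise removes the diagonal loading $E\,T(\theta)^TT(\theta)=mI$ discussed in [1].

Toeplitz matrices have no common singular vectors. We therefore need to control how far their products can concentrate a vector in frequency. For $z\in\mathbb R^m$, let $z(\omega)\in\mathbb C^L$ have components $\sum_{t=0}^{n-1}z_{\ell n+t}e^{\mathrm it\omega}$. For vectors of length $m$ or $n$, put
$$\|z\|_{H^q}=\Big(\frac1{2\pi}\int_0^{2\pi}\|z(\omega)\|^q\,d\omega\Big)^{1/q},\qquad\|z\|_{H^\infty}=\max_\omega\|z(\omega)\|.$$

*Lemma 5.3:* Let $B$ be a real $m\times n$ Toeplitz matrix, $v\in\mathbb R^n$, $z\in\mathbb R^m$ and $2\le q<\infty$.

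(a) $\|Bv\|_{H^q}\le C_q\|B\|\|v\|_{H^q}$ and $\|B^Tz\|_{H^q}\le C_q\|B\|\|z\|_{H^q}$, where $C_q$ depends only on $q$.

(b) $\|z\|_{H^\infty}\le6n^{1/q}\|z\|_{H^q}$, and likewise for $v$.

(c) For all real $\theta$, $\|T(\theta)v\|\le\|v\|_{H^\infty}\|\theta\|$ and $\|T(\theta)^Tz\|\le\sqrt2\|z\|_{H^\infty}\|\theta\|$.

*Proof:* See Appendix C.

### C. Estimation Above the Threshold

Put
$$B=A_0/\sqrt m,\quad F=\sigma T(\zeta)/\sqrt m,\quad\tilde B=B+F,\quad S=B^TB,\quad\tilde S=\tilde B^T\tilde B.$$
The matrix $\tilde B=(A+\mathrm i\sigma T(\theta'))/\sqrt m$ is computable from the data. For a real polynomial $f$ of degree $k$ with $f(0)=1$, set $h(u)=(1-f(u))/u$ and
$$\hat x_f=\operatorname{Re}\,h(\tilde S)\tilde B^Ty/\sqrt m. \tag{11}$$
This takes $O(k)$ fast convolutions. Since $y/\sqrt m=\tilde Bx+r$ with $r=\sigma(w-V(x)\zeta)/\sqrt m$,
$$\hat x_f-x=\operatorname{Re}\big(-f(\tilde S)x+h(\tilde S)\tilde B^Tr\big). \tag{12}$$
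In the moment bounds below, matrices are evaluated at $\sqrt2\zeta$, as Lemma 3.2 requires. For $R\le1$ we have $m/\sigma^2=n\log n/R\ge n$, and
$$\frac{\sigma^2n}{m}\log\frac m{\sigma^2}\le R\Big(2+\log\frac1R\Big). \tag{13}$$

*Proof of Theorem 5.1, part 1:* Take
$$f(u)=(1-u/K^2)^k,\qquad k=\lceil K^2\log(m/\sigma^2)\rceil,\qquad q=4k,\qquad\rho=\sigma\sqrt{nq/m}.$$
By (13), $\rho$ is small when $R$ is small. Lemma 5.2 gives $\|\tilde B\|_{L^q}\le C$ and
$$\|\tilde S-S\|_{L^q}=\|B^TF+F^TB+F^TF\|_{L^q}\le C\rho(1+\rho)\le\tfrac12.$$
Hence $\|I-\tilde S/K^2\|_{L^q}\le\beta=1-1/(2K^2)$. Since $h(u)=K^{-2}\sum_{j<k}(1-u/K^2)^j$, Hölder's inequality yields
$$\|f(\tilde S)\|_{L^2}\le\beta^k\le\sigma/\sqrt m,\qquad\|h(\tilde S)\tilde B^T\|_{L^2}\le C.$$
Lemma 3.2 and (12) give $[\hat x_f-x]_*\le C\sigma m^{-1/2}[g]_*$. Together with (1) and (9), this proves the upper bounds.

For the lower bound, fix an admissible $s$, such as one of those in Section VI. The two choices $x=\pm\sigma e_t/(K\sqrt m)$ give means of $y$ at distance at most $2\sigma$. Every test between them has error probability bounded below, so $\mathcal M_t\ge c\sigma^2/m$. ∎

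*Proof of Theorem 5.1, part 2:* Take $k=2+\lceil\log(\sqrt m/\sigma)\rceil$. By Lemma 5.2(a) and $\|V(g)\|\le\|g\|_{H^\infty}$, we may take $\nu=C(\sqrt m+\sqrt{nk})$. Then (13) gives
$$\delta\le C\Big(\sigma+\sqrt{R(2+\log(1/R))}\Big)\to0,$$
and Theorem 3.1 applies. ∎

### D. Estimation Below the Threshold

Suppose that $R\to\infty$. Because $R\le\sigma_0^2\log n$, we have $n\to\infty$ and
$$\log\log n=o(\log n/\log R). \tag{14}$$
Thus constants and powers of $\log n$ do not affect (10).

*Proof of the upper bound in (10):* Fix $0<\varepsilon<1$ and let
$$k=\Big\lfloor\frac{(1-\varepsilon)\log n}{2\log R}\Big\rfloor,\qquad q=8/\varepsilon.$$
Let $f(u)=\sum_jf_ju^j$ be the degree-$k$ Chebyshev polynomial of $[1,K^2]$, normalized by $f(0)=1$. Since $\cosh\kappa=(K^2+1)/(K^2-1)$,
$$\|f(S)x\|\le1/\cosh(k\kappa)\le2e^{-k\kappa}.$$
All zeros of $f$ are at least $1$, so $\sum_j|f_j|\le2^k$.

Using $\tilde S-S=\tilde B^TF+F^TB$ and telescoping,
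$$f(\tilde S)x-f(S)x=\sum_{j=1}^kf_j\sum_{i=0}^{j-1}\tilde S^{\,j-1-i}\big(\tilde B^TF\,S^ix+F^TBS^ix\big). \tag{15}$$
For $i<k$, Lemma 5.3(a), (b) bounds the $H^\infty$ norms of the deterministic vectors $S^ix$ and $BS^ix$ by $C_\varepsilon^kn^{\varepsilon/8}$. Here $C_\varepsilon$ may also depend on $K$ and $\sigma_0$.

By Lemma 5.3(c), each of the two terms in a summand of (15) therefore has the form $Q(\zeta)D\zeta$ with
$$\|D\|\le C_\varepsilon^kn^{\varepsilon/8}\sigma/\sqrt m,$$
where $Q$ is a product of at most $2k$ factors $\tilde B$ or $\tilde B^T$. Eventually $4k\le\log n$, and Lemma 5.2(a) gives $\|\tilde B\|_{L^{\log n}}\le C\sqrt R$. Hence $\|Q\|_{L^2}\le(CR)^k$. Likewise, $\|h(\tilde S)\tilde B^T\|_{L^2}\le(CR)^k$.

Apply Lemma 3.2 to (15) and to the last term of (12). For every unit vector $v$,
$$\|v^T(\hat x_f-x)\|_{L^2}\le2e^{-k\kappa}+(C_\varepsilon R)^kn^{\varepsilon/8-1/2}.$$
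Now $R^k\le n^{(1-\varepsilon)/2}$, while $C_\varepsilon^k$ and $e^{k\kappa}$ are $n^{o(1)}$. The second term is thus eventually at most $e^{-k\kappa}$, and $\mathcal M\le9e^{-2k\kappa}$. Use (14) and let $\varepsilon\downarrow0$. ∎

## VI. Singularities and the Minimax Lower Bound

An input of period $n$ gives a singular matrix as soon as one of its harmonics vanishes. A well-conditioned periodic input therefore lies near about $n/2$ singular systems, in orthogonal directions. Each is at a distance of order $\sqrt{\log n/R}$ noise standard deviations. We now show that for large $R$ these singularities limit every estimator.

*Proof of the lower bound in (10):* Fix the index $t$ and $0<\varepsilon<1$.

*1) Reduction to periodic inputs:* Let $N=\lfloor(n-1)/2\rfloor$. Take real $a_1,\dots,a_N$ with $1\le|a_j|\le K$. Put $a_{n-j}=a_j$, and set the remaining $a_j$, $0\le j<n$, equal to $1$. Define the real sequences
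$$s_l=\frac1{\sqrt n}\sum_{j=0}^{n-1}a_je^{2\pi\mathrm ijl/n},\qquad x_l=\frac{\vartheta}{n}\sum_{j=0}^{n-1}\frac1{a_j}e^{2\pi\mathrm ij(l-t)/n}.$$
The matrix $T(s)$ stacks $L$ copies of a circulant matrix with eigenvalues $\sqrt n\,a_j$. Its singular values are $\sqrt m|a_j|$.

Summing the bound $|\sum_{l<n}e^{\mathrm il\omega}|\le\min\{n,1/|\sin(\omega/2)|\}$ over an equispaced grid gives $\|x\|_{H^\infty}\le C\vartheta\log n$. We take $\vartheta=1/(C\log n)$, so that $(s,x)\in\mathcal T_K$.

Each block of $T(s)x$ equals $\vartheta\sqrt n\,e_t$. Thus $y$ carries no information about $a$. Give the estimator one extra input sample, so that it sees $L+1$ full periods. By orthogonality of the cosines, a sufficient statistic is
$$Z_j=a_j+\tau g_j\quad(1\le j\le N),\qquad\tau^2=\frac{\sigma^2}{2(L+1)}\ge\frac{R}{4\log n}.$$
The target is $x_t=c_0+(2\vartheta/n)\sum_{j=1}^N1/a_j$, with $c_0$ known.

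*2) Two priors:* Let $k=\lceil(1+\varepsilon)\log n/(2\log R)\rceil$. Let $u_0,\dots,u_k$ be the extremal points of the degree-$k$ Chebyshev polynomial of $[1,K^2]$, and let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial.

Then $\sum_i\ell_i=1$ and $\sum_i\ell_iu_i^j=0$ for $1\le j\le k$. The signs of the $\ell_i$ alternate, so interpolating the Chebyshev polynomial gives $\sum_i|\ell_i|=\cosh(k\kappa)$.

Let $\mu$ be the signed measure with mass $\pm\ell_i\sqrt{u_i}/2$ at $\pm\sqrt{u_i}$. Its moments of orders $0,\dots,2k$ vanish, and $\int a^{-1}d\mu=1$. Its total variation $W$ is at most $Ke^{k\kappa}$. The probability measures
$$\pi_\pm=(|\mu|\pm\mu)/W$$
have mean zero and equal moments through order $2k$, while $\int a^{-1}d\pi_\pm=\pm1/W$. Draw the $a_j$ independently from $\pi_+$, or independently from $\pi_-$.

*3) The priors cannot be distinguished:* Let $p_\pm$ be the resulting densities of $Z_j$, let $\phi$ be the $N(0,\tau^2)$ density, and put $\alpha=K^2/\tau^2\le4K^2\log n/R$. We have
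$$\frac{p_\pm(z)}{\phi(z)}=\int e^{az/\tau^2-a^2/(2\tau^2)}\,d\pi_\pm(a)\ge e^{-\alpha/2}$$
by Jensen's inequality. Eventually
$$\frac{e\alpha}{2k}\le\frac{4eK^2\log R}{R}\le R^{-1+\varepsilon/4}.$$
Expanding the exponential in Hermite polynomials gives
$$\int\frac{(p_+-p_-)^2}{p_-}\le e^{\alpha/2}\sum_{j>2k}\frac{\big(\int a^j\,d(\pi_+-\pi_-)\big)^2}{j!\,\tau^{2j}}\le4e^{\alpha/2}\sum_{j>2k}\frac{\alpha^j}{j!}\le4e^{\alpha/2}\Big(\frac{e\alpha}{2k}\Big)^{2k}.$$
The right side is at most $4n^{2K^2/R-(1+\varepsilon)(1-\varepsilon/4)}=o(1/n)$. One plus the chi-squared divergence is multiplicative over products. Hence the total variation distance between the two laws of $(Z_1,\dots,Z_N)$ tends to zero.

*4) The targets are separated:* Under the two priors, $x_t$ has means $c_0\pm d$, where $d=2\vartheta N/(nW)$. Its variance is at most $d^2W^2/N=o(d^2)$, since $W\le n^{o(1)}$. Thus $x_t$ is within $d/2$ of its mean with probability tending to one.

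The sign of $\hat x_t-c_0$ is a test between the priors. By Step 3, it errs with probability at least $1/2-o(1)$ under one of them. Therefore, eventually,
$$\mathcal M_t\ge d^2/12\ge c\,e^{-2k\kappa}/\log^2n .$$
Use (14) and let $\varepsilon\downarrow0$. This completes the proof of Theorem 5.1. ∎

*Remark 4:* The lower bound holds even if $y$ is noiseless. The hard instances depend on the prescribed coefficient $t$, so (10) is not a statement about the average error over all coefficients.

## VII. Conclusion

For Gaussian errors of known variance and solutions of bounded norm and gain, the CRB of structured least squares is attainable whenever the noise is spectrally small relative to a known lower bound on the smallest singular value. This holds for every linear structure, including cases in which maximum likelihood fails. For the Toeplitz class considered here, the requirement $m\cdot\mathrm{SNR}\gtrsim n\log n$ is also necessary in the worst case, and (10) gives the optimal accuracy far below it.

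We have not determined the critical constant. Nor have we determined whether the logarithm is needed for tall systems when the input is restricted to a neighborhood of a white noise sequence.

## Appendix A: Proof of Lemma 3.3

Let $P=\hat AG$, $P_0=A_0G_0$ and $H=A_0G$. Since $G=(\hat\Gamma^{-1/2}\hat A)^\dagger\hat\Gamma^{-1/2}$, and similarly for $G_0$,
$$\|G\|,\|G_0\|\le C/\lambda,\qquad\|P\|,\|P_0\|\le C.$$
Weyl's inequality gives $\|\hat A-A_0\|\le2\|A'-A_0\|$. Thus $\|\hat A-A_0\|_{L^{4k}}\le2\lambda\delta'$. Since $H-P=(A_0-\hat A)G$, we get $\|H\|_{L^4}\le C$.

Write $P-P_0=P(I-P_0)-(I-P)P_0$. The identities $(I-P)\hat A=0$, $P=\hat\Gamma P^T\hat\Gamma^{-1}$ and $A_0^T\Gamma^{-1}(I-P_0)=0$ imply
$$(I-P)P_0=(I-P)(A_0-\hat A)G_0,$$
$$P(I-P_0)=\hat\Gamma\big(P^T(\hat\Gamma^{-1}-\Gamma^{-1})+G^T(\hat A-A_0)^T\Gamma^{-1}\big)(I-P_0).$$
Consequently,
$$\|H-P_0\|_{L^2}\le C\big(\delta'+\|\hat\Gamma-\Gamma\|_{L^2}\big). \tag{16}$$

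Put $D=\hat A-\tilde A=\hat A-A_0-\sigma''\Delta(\zeta)$ and $r=y''-\tilde Ax=\sigma''(w-V(x)\zeta)$. Since $G\hat A=I$, the iteration reads $z^{j+1}-x=GD(z^j-x)+Gr$. Hence
$$A_0(z^k-x)=P_0r+(H-P_0)r+H\sum_{j=1}^{k-1}(DG)^jr-H(DG)^{k-1}Dx. \tag{17}$$
The first term contributes $\operatorname{Re}A_0^\dagger P_0r=\sigma''G_0(w-V(x)\theta)$ to the error.

With $\zeta$ replaced by $\sqrt2\zeta$, we have $\|D\|_{L^{4k}}\le C\lambda\delta'$. By Hölder's inequality, for a constant $C_1$ and $1\le j<k$,
$$\|H(DG)^j\|_{L^2}\le C(C_1\delta')^j,\qquad\|H(DG)^{k-1}D\|_{L^2}\le C\lambda(C_1\delta')^k.$$
Choose $c$ so that $C_1\delta'\le1/e$. The first bounds then sum to at most $C\delta'$. The second is at most $C\delta'\lambda e^{1-k}\le C\delta'\sigma''$.

Apply Lemma 3.2, conditionally on $(A',\hat\Gamma)$, to the last three terms of (17), with the seminorm $z\mapsto\|A_0^\dagger z\|_*$. Together with (16), this proves the lemma. ∎

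## Appendix B: Proof of Lemma 5.2

Let $\Theta(\omega)\in\mathbb C^L$ have components $\sum_{|t|<n}\theta_{\ell n+t}e^{\mathrm it\omega}$, and let $\Pi$ be the projection onto frequencies $0,\dots,n-1$. Then
$$(T(\theta)v)(\omega)=\Pi(\Theta v)(\omega). \tag{18}$$
Each entry of $\theta$ occurs in at most two components of $\Theta$.

(a) By (18), $\|T(\theta)\|\le\max_\omega\|\Theta(\omega)\|$. Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree less than $n$ by $n$ times its maximum. Hence this maximum is at most twice the maximum over $7n$ equispaced points.

At each point, $\|\Theta(\omega)\|$ has second moment at most $2m$ and is $2\sqrt n$-Lipschitz in $\theta$. By Gaussian concentration, its $L^q$ norm is at most $C(\sqrt m+\sqrt{nq})$. Taking the maximum costs a factor $(7n)^{1/q}\le C$. The same argument applies to $g(\omega)$.

(b) We use the matrix Gaussian series inequality [17]. An $n\times n$ matrix $X=\sum_i\theta_iM_i$ satisfies
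$$\Pr(\|X\|\ge u)\le2n\,e^{-u^2/(2v_0)},\qquad v_0=\max\{\|EXX^T\|,\|EX^TX\|\}.$$
It suffices to prove $v_0\le2n\|M\|^2$ for $X=M^TT(\theta)$. Since $E\,T(\theta)T(\theta)^T=nI$, the first variance is $n\|M\|^2$.

For the second, split $M$ and $T(\theta)$ into square blocks $M^{(\ell)}$ and $T^{(\ell)}$. The blocks $T^{(\ell)}$ are identically distributed, and those with indices of equal parity are independent. With $J$ the reversal matrix, $M^{(\ell)T}=JM^{(\ell)}J$, so
$$\sum_\ell M^{(\ell)}M^{(\ell)T}=JM^TMJ.$$
For a unit vector $v$, the covariance $\Omega$ of $T^{(0)}v$ has trace $n$. Therefore
$$E\|Xv\|^2\le2\sum_\ell E\|M^{(\ell)T}T^{(\ell)}v\|^2=2\operatorname{tr}(JM^TMJ\,\Omega)\le2n\|M\|^2.$$

(c) The imaginary part of $T(\zeta)^TT(\zeta)$ is $T(\theta)^TT(\theta')+T(\theta')^TT(\theta)$. Apply (b) conditionally, and then (a). Replacing $\zeta$ by $e^{\mathrm i\pi/4}\zeta$ shows that the real part has the same law. ∎

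## Appendix C: Proof of Lemma 5.3

(a) After permuting rows, $B=[b_{i-j}]_{0\le i,j<n}$ with $b_t\in\mathbb R^L$. We construct a $\mathbb C^L$-valued function $\varphi$, bounded by $3\|B\|$, whose Fourier coefficients are $b_t$ for $|t|<n$. Such extensions are known [18], [19]. We include the argument to show that the constant is independent of $L$.

The function
$$\varphi_0(\omega)=\sum_{|t|<n}\Big(1-\frac{|t|}n\Big)b_te^{\mathrm it\omega}=\frac1n\sum_{i,j}b_{i-j}e^{\mathrm i(i-j)\omega}$$
is a compression of $B$, so it is bounded by $\|B\|$.

Next, $(i-j)_+/n$ is the inner product of the unit vectors $n^{-1/2}\mathbf 1_{[i,i+n)}$ and $n^{-1/2}\mathbf 1_{[j+n,j+2n)}$. Blockwise multiplication by such inner products does not increase the spectral norm. Thus the lower triangular block Toeplitz matrix $[b_{i-j}(i-j)_+/n]$ has norm at most $\|B\|$.

The matrix Carathéodory–Schur theorem [20] states that the blocks of a finite lower triangular block Toeplitz contraction are the initial Taylor coefficients of an analytic function bounded by one on the disc. It yields an analytic $\varphi_+$, bounded by $\|B\|$, with coefficients $tb_t/n$ for $0\le t<n$. Reversing the indices gives an anti-analytic $\varphi_-$ with coefficients $|t|b_t/n$ for $-n<t\le0$. Take $\varphi=\varphi_0+\varphi_++\varphi_-$.

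Now $Bv$ corresponds to $\Pi(\varphi v)$, and $B^Tz$ corresponds to $\Pi(\bar\varphi^Tz)$. By the theorem of M. Riesz and its Marcinkiewicz–Zygmund extension to Hilbert-valued functions [21], $\Pi$ is bounded on $L^q([0,2\pi];\mathbb C^L)$ uniformly in $n$ and $L$. This proves (a).

(b) By Bernstein's inequality, $\|z(\omega)\|\ge\|z\|_{H^\infty}/2$ on an interval of length $1/n$. Hence
$$\|z\|_{H^\infty}\le2(2\pi n)^{1/q}\|z\|_{H^q}\le6n^{1/q}\|z\|_{H^q}.$$

(c) The first bound follows from Parseval's identity, since $T(\theta)v$ is part of a convolution. For the second, (18) and the Cauchy–Schwarz inequality give
$$|z^TT(\theta)v|\le\frac1{2\pi}\int_0^{2\pi}\|z(\omega)\|\,\|\Theta(\omega)\|\,|v(\omega)|\,d\omega\le\sqrt2\,\|z\|_{H^\infty}\|\theta\|\|v\|.\qquad∎$$
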